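\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\trans{^{\scriptscriptstyle\sf T}}
\def\Pn{\mathbb{P}_n}
\def\PN{\mathbb{P}_N}
\def\Qn{\mathbb{Q}_n}
\def\bhat{\widehat{\beta}}
\def\bbar{\bar{\beta}}
\def\Shat{\widehat{S}}
\def\Sighat{\widehat{\Sigma}}
\def\Vhat{\widehat{V}}
\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\pto{\stackrel{p}{\longrightarrow}}
\def\dto{\stackrel{d}{\longrightarrow}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Asymptotic Normality for Semi-supervised Event Rate Estimation with Doubly-censored Survival Data}

\medskip
Claude. Autonomous unpublished manuscript
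\end{center}

\begin{abstract}
In Electronic Health Record (EHR) studies, onset times are often censored on both sides and are verified for only a few patients. For such data, Wang, Zhou, Cai and Wang (2023) proposed the semi-supervised SEEDS estimator of the survival rate. They derive its limit theory by linearizing a constrained nonconvex least squares fit, separately for exact and current status labels, with the help of empirical process theory. We give one elementary proof for all labels. The calibration constraint yields an exact formula for the estimation error, and a geometric series of second moments bounds its remainder. The fitted coefficients need only be consistent, so no Hessian, convergence rate, entropy bound, chaining or symmetrization is used. The only external tools are Chebyshev's inequality, Cauchy's estimate and the central limit theorem. We also make explicit the identification and kernel bias requirements on which the original statements rely, and show by examples that they cannot be omitted.
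\end{abstract}

\section{Introduction}

Electronic Health Record (EHR) data cover a patient only between the first and the last visit. A disease that begins outside this window has a left- or right-censored onset time. Establishing the onset also takes a chart review, so reliable labels are scarce, whereas surrogates such as diagnostic codes exist for the whole cohort. In the diabetes study of \citet{WZCW}, for example, 1,613 of 115,236 patients were labeled.

Nonparametric estimation under double censoring was studied by \citet{Turnbull} and \citet{GuZhang}. Semi-supervised methods were developed by \citet{Ahuja} for current status labels and by \citet{ZWW} for regression with doubly-censored labels. The SEEDS method of \citet{WZCW}, hereafter WZCW, estimates the survival rate by averaging logistic imputations over the unlabeled patients. The imputation model minimizes an estimated variance under a calibration constraint, in the spirit of \citet{RubinLaan}, \citet{Tan} and \citet{Gronsbell}. The main results of WZCW, their Theorems 2.1 and 2.2, give consistency, an asymptotically linear expansion, a normal limit and a consistent variance estimator. Their proof approximates the fit by a constrained quadratic program, solves that program by inverting a Hessian, and substitutes the solution into the estimator.

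A calibrated imputation estimator is also known to be exactly an augmented estimator in the sense of \citet{RRZ}. The closest work here is \citet{LaanLaan}, who use this representation for semi-supervised means with linear and isotonic calibration. The shortest route we know from existing results to the theorems of WZCW combines the representation with a stochastic equicontinuity theorem. That theorem rests on chaining \citep[Chapter 19]{vdV}, or on symmetrization and the contraction principle \citep[Chapter 4]{LT}.

In this paper we keep the representation and replace the equicontinuity theorem by a variance calculation. The Taylor coefficients of the logistic function are bounded by one at every real point. The remainder is therefore a power series in the estimation error, whose coefficients are ordinary centered sample means. Writing such a series in tensor powers is a device from kernel methods, which \citet{SSS} applied to learning sigmoidal predictors. Since the calculation allows arbitrary weights, it treats all types of labels at once. No result of WZCW is used.

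Section~\ref{sec:method} recalls the estimators and states the theorems. Section~\ref{sec:examples} gives two examples concerning their hypotheses, and Section~\ref{sec:disc} discusses their scope. The Appendix contains the conditions and complete proofs.

\section{Estimation method and main results}\label{sec:method}

Let $T$ be the event time. The censoring times $L<U$ are always observed and are independent of $T$. Put $X=\max\{L,\min(T,U)\}$. Among $n+N$ independent and identically distributed individuals, $X$ and the censoring type are known for the first $n$. Fix a time $t$ and write $S=S(t)=\Pr(T\geqslant t)$. Let $\Phi\in\R^p$ consist of an intercept followed by basis functions of the surrogates and covariates at time $t$. It is observed for everyone. With $g(x)=1/(1+e^{-x})$ and a binary label $Y$, set
\[
g_\beta=g(\beta\trans\Phi),\qquad r_\beta=Y-g_\beta .
\]

\subsection{Step 1: Estimation based on each type of label}

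Each label comes with a weight $w$ for labeled individuals, a weight $v$ for unlabeled individuals, a target law $P$ and a constant $c$:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
 & Exact event time label & Left censoring label\\
\hline
$Y$ & $I(X\geqslant t>L)$ & $I(T\geqslant L)$\\
$h,\ H$ & $1,\ 1$ & bandwidths\\
$w$ & $I(U\geqslant t>L)/I_D(t)$ & $K_h(L-t)/f_l(t)$\\
$v$ & $I(U\geqslant t>L)/I_D(t)$ & $K_H(L-t)/f_l(t)$\\
$P$ & law of $(Y,\Phi)$ given $U\geqslant t>L$ & law of $(Y,\Phi)$ given $L=t$\\
$c$ & $1/I_D(t)$ & $\nu_2/f_l(t)$\\
\hline
\end{tabular}
\end{center}
Here $I_D(t)=\Pr(U\geqslant t>L)$, $f_l$ is the density of $L$, $K_h=K(\cdot/h)/h$ for a kernel $K$, and $\nu_2=\int K^2$. For the right censoring label, replace $L$ by $U$. Writing $Pf$ for the mean of $f$ under $P$, independence gives $PY=S$ in each case.

For a function $f$ of $(Y,\Phi)$ with value $f_i$ at individual $i$, define
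\[
\Pn f=\frac1n\sum_{i=1}^n w_if_i,\qquad
\Qn f=\frac hn\sum_{i=1}^n w_i^2f_i,\qquad
\PN f=\frac1N\sum_{i=n+1}^{n+N}v_if_i .
\]
Let $\B\subseteq\R^p$ be closed. It may be all of $\R^p$, as in the definitions of WZCW, or a ball, as in their proofs. The intrinsic fit and its population version are
\begin{equation}\label{eq:fit}
\bhat=\mathop{\rm argmin}_{\beta\in\B:\ \Pn r_\beta=0}\Qn r_\beta^2,
\qquad
\bbar=\mathop{\rm argmin}_{\beta\in\B:\ Pr_\beta=0}Pr_\beta^2 .
\end{equation}
We abbreviate $g_{\bhat},r_{\bhat},g_{\bbar},r_{\bbar}$ to $\hat g,\hat r,\bar g,\bar r$, so that $P\bar g=S$. The estimator, its variance estimator and the limiting variance are
\[
\Shat=\frac{\PN\hat g}{\PN1},\qquad
\Sighat=\frac{\Qn\hat r^2}{(\PN1)^2},\qquad
\Sigma=c\,P\bar r^2 .
\]
The unknown constants $I_D(t)$ and $f_l(t)$ cancel in $\bhat$, $\Shat$ and $\Sighat$, which are thus the statistics defined by WZCW. As they do, we mark the three labels by the subscripts SSD, SSL and SSU.

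The constraint $\Pn\hat r=0$ says that $\Pn\bar r=\Pn(\hat g-\bar g)$. Hence
\begin{equation}\label{eq:identity}
(\PN1)(\Shat-S)=\Pn\bar r+\PN(\bar g-S)+(\PN-\Pn)(\hat g-\bar g).
\end{equation}
The first term on the right is the desired linear term, and the second is small because $N$ is large. Lemma~\ref{lem:series} bounds the random fluctuation of the third, using only $\bhat\pto\bbar$.

\subsubsection{The exact event time label}

\begin{theorem}\label{thm:D}
Under Conditions R1--R3 in the Appendix, $\Shat_{\rm SSD}\pto S$ and
\[
\sqrt n\,(\Shat_{\rm SSD}-S)
=\frac1{\sqrt n}\sum_{i=1}^n\frac{I(U_i\geqslant t>L_i)}{I_D(t)}
\big\{I(X_i\geqslant t>L_i)-g(\bbar\trans\Phi_i)\big\}+o_p(1).
\]
Both sides converge in distribution to $N(0,\Sigma_{\rm SSD})$, where
\[
\Sigma_{\rm SSD}=I_D(t)^{-2}E\big[I(U\geqslant t>L)\{I(X\geqslant t>L)-g(\bbar\trans\Phi)\}^2\big],
\]
and $\Sighat_{\rm SSD}\pto\Sigma_{\rm SSD}$.
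\end{theorem}

This is Theorem 2.1 of WZCW. Their density and matrix conditions are not needed, and their requirement $\lim\log N/\log n>8/5$ is relaxed to $n/N\to0$.

\subsubsection{The left (right) censoring label}

Kernel weights introduce two smoothing biases,
\[
a_n=E[w\bar r],\qquad b_n=E[v(\hat g-S)]-E[w(\hat g-\bar g)],
\]
where $\bhat$ is held fixed in the expectations.

\begin{theorem}\label{thm:L}
Under Conditions R1, R2, R4 and R5 in the Appendix, $\Shat_{\rm SSL}\pto S$ and
\[
\Sighat_{\rm SSL}\pto\Sigma_{\rm SSL}=\nu_2f_l(t)^{-1}E\big[\{I(T\geqslant t)-g(\bbar\trans\Phi)\}^2\mid L=t\big].
\]
If the smoothness condition R6 also holds, then
\begin{equation}\label{eq:L}
\begin{split}
\sqrt{nh}\,(\Shat_{\rm SSL}-S)
&=\sqrt{\frac hn}\sum_{i=1}^n\frac{K_h(L_i-t)}{f_l(t)}
\big\{I(T_i\geqslant L_i)-g(\bbar\trans\Phi_i)\big\}+o_p(1)\\
&\dto N(0,\Sigma_{\rm SSL}).
\end{split}
\end{equation}
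Without R6, \eqref{eq:L} holds if and only if $a_n$ and $b_n$ are $o_p\{(nh)^{-1/2}\}$. The same statements apply to the right censoring label.
\end{theorem}

This is Theorem 2.2 of WZCW, with two points made explicit. First, they discard the biases without a smoothness assumption. Section~\ref{sec:examples} shows that one is needed, and the equivalence above identifies exactly when their conclusion holds. Second, their expectations are not conditioned on $L=t$, because their calculations treat $(T,\Phi)$ as independent of $L$. In that case our formulas reduce to theirs. The conditional form also allows $\Phi$ to depend on $L$, as censored surrogates do.

\subsection{Step 2: Combination of the three estimators}

Number the exact, left and right labels $j=1,2,3$, and let $\psi_{ji}=w_i\hat r_i/\PN1$ be computed from label $j$. Let $\Vhat$ have entries $n^{-2}\sum_{i=1}^n\psi_{ji}\psi_{ki}$. The SEEDS estimator and its variance estimator are
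\[
\Shat_{\rm SSC}=\frac{\one\trans\Vhat^{-1}(\Shat_{\rm SSD},\Shat_{\rm SSL},\Shat_{\rm SSU})\trans}{\one\trans\Vhat^{-1}\one},
\qquad
\Vhat_{\rm SSC}=\frac1{\one\trans\Vhat^{-1}\one}.
\]

\begin{corollary}\label{cor:C}
Suppose that the conclusions of Theorems~\ref{thm:D} and~\ref{thm:L}, including \eqref{eq:L}, hold for the three labels. Suppose also that the correlation matrix of $\Vhat$ has an inverse that is bounded in probability, as is the case when $(L,U)$ has a bounded density near $(t,t)$. Then
\[
\sqrt n\,(\Shat_{\rm SSC}-S)=\sqrt n\,(\Shat_{\rm SSD}-S)+o_p(1)\dto N(0,\Sigma_{\rm SSD}),
\qquad n\Vhat_{\rm SSC}\pto\Sigma_{\rm SSD}.
\]
\end{corollary}

\section{Two examples}\label{sec:examples}

The examples explain our hypotheses and play no part in the proofs. Both are compatible with the conditions of WZCW once the sign of their matrices $\mathbf A_1,\mathbf A_2$ is corrected. As printed, these are negative multiples of the Hessian of the loss, so they cannot be positive definite under a correct model.

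\paragraph{Identification.}
WZCW infer the uniqueness of $\bbar$ and the consistency of $\bhat$ from the absence of linear separation. Since \eqref{eq:fit} is not convex, this is insufficient. Take $\Phi=(1,Z)\trans$, where $Z=-3,-1,1,3$ with probabilities $1/8,3/8,3/8,1/8$, independently of $(L,U)$. Let $T\geqslant t$ exactly when $Z\in\{-3,1\}$, so that there is no separation. Use the exact label and $\B=\R^2$. The population constraint forces a zero intercept, and with $x=\tanh(\theta/2)$,
\begin{equation}\label{eq:tie}
Pr_{(0,\theta)}^2=\frac14+\frac{x^2(1-x)^2(3+2x+7x^2)}{4(1+3x^2)^2}.
\end{equation}
Thus $\bbar=0$ is the unique solution, but the imputation $I(Z>0)$, reached as $\theta\to\infty$, ties with it.

The sample loss $\Qn r_\beta^2/\Qn1$ equals $1/4$ at zero and has gradient $O_p(n^{-1/2})$ there. With probability tending to one it is uniformly strongly convex on a fixed small ball around zero, so it is at least $1/4-O_p(1/n)$ on that ball. Along calibrated fits with slope tending to infinity, it tends to $\hat\pi+O_p(1/n)$, where $\hat\pi=\Pn I(|Z|=3)/\Pn1$. As $\sqrt n(\hat\pi-1/4)$ has a nondegenerate centered normal limit, the ball contains no minimizer with probability at least $1/2-o(1)$.

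If a minimizer exists on this event, Lemma~\ref{lem:ulln} gives $P\hat r=o_p(1)$ and $P\hat r^2\leqslant1/4+o_p(1)$. Resetting its intercept to zero moves all fitted values in one direction, hence by $o_p(1)$. So \eqref{eq:tie} forces $\hat g=I(Z>0)+o_p(1)$. Since $Z$ takes four values, \eqref{eq:identity} with $I(Z>0)$ in place of $\bar g$ shows that the linear term is $\Pn\{Y-I(Z>0)\}$ rather than $\Pn(Y-1/2)$. Theorem~\ref{thm:D} therefore fails if ties at infinity are allowed in R2.

\paragraph{Smoothing bias.}
Let $T$ be independent of all other variables, and let $f_l$ be constant near $t$. Suppose that $S(s)=S(t)-\lambda\{(s-t)+(s-t)_+\}$ near $t$, with $\lambda>0$. Then $\bar g\equiv S(t)$ and $a_n=-\lambda h\int u_+K(u)\,du$ for small $h$. For the admissible bandwidth $h=n^{-1/4}$, the normalized sum in \eqref{eq:L} has bounded variance and a mean of order $n^{1/8}$. It has no limiting distribution.

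\section{Discussion}\label{sec:disc}

The least squares criterion enters the proof only to show that $\bhat\pto\bbar$. The remaining steps apply to any fit with $\Pn\hat r=0$ that converges to a point with $P\bar r=0$. They therefore give the conclusions above whenever the consistency of $\bhat$ asserted by WZCW holds, even if R2 fails. They also cover the non-intrinsic estimators of WZCW when the logistic score fit is consistent.

The variance calculation uses the boundedness of $\Phi$ and the analyticity of the link, and both are part of the original setting. Our statements concern a fixed $t$, as do Theorems 2.1 and 2.2 in the November 2023 version of WZCW. Uniform consistency in $t$, which appears in their appendix and in the statements of a later revision, is not treated here.

\appendix
\section*{Appendix}
\section{Proofs of the Asymptotic Properties}

We use the following conditions. The first two apply to every label, R3 to the exact label, and the others to a censoring label.
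\begin{itemize}
\item[R1] $\Phi$ has first coordinate $1$, and $\|\Phi\|\leqslant M$ for a constant $M$.
\item[R2] The population problem in \eqref{eq:fit} has a unique solution $\bbar$, which is interior to $\B$. It has no tie at infinity: no sequence in $\B$ satisfies $\|\beta_k\|\to\infty$, $Pr_{\beta_k}\to0$ and $\limsup Pr_{\beta_k}^2\leqslant P\bar r^2$.
\item[R3] $I_D(t)>0$ and $n/N\to0$.
\item[R4] $K$ is a bounded symmetric density with compact support, and $f_l$ is continuous and positive at $t$. Moreover $h,H\to0$, $nh\to\infty$ and $nh/(NH)\to0$.
\item[R5] The law $P_s$ of $(Y,\Phi)$ given $L=s$ has a version with $P_tY=S$ and $\lim_{s\to t}P_sf=P_tf$ for all $f\in\mathcal F$.
\item[R6] $nh(h^4+H^4)\to0$. On a neighborhood of $t$, the maps $s\mapsto f_l(s)P_sf$ have second derivatives bounded uniformly over $f=1$, $f=Y$ and $f=g_\beta$ with $\beta$ near $\bbar$.
\end{itemize}
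Here $\mathcal F$ denotes the bounded continuous functions of $(Y,\Phi)$ if $\B$ is bounded, and the bounded measurable functions otherwise.

Conditions R1, R3, R4 and the rates in R6 come from C1--C5 of WZCW, whose statement already presupposes $I_D(t)>0$. We read their bandwidths as exact orders, $h\asymp n^{-\kappa_1}$ and $H\asymp N^{-\kappa_2}$, with $\kappa_1,\kappa_2\in(1/5,1/2)$ and $\log N/\log n\to\kappa_0>8/5$. The rates then follow from $1-\kappa_1<4/5<\min\{\kappa_0(1-\kappa_2),4\kappa_1,4\kappa_0\kappa_2\}$. On a ball, R2 only asks that the interior point $\bbar$ appearing in the theorems be well defined. When $(T,\Phi)$ is independent of $L$, R5 reduces to continuity of $S$ at $t$, which WZCW also use.

Throughout, $\bhat$ is any measurable minimizer, and probabilities involving suprema may be read as outer probabilities. Centered averages are written $\Pn^\circ f=\Pn f-E[wf]$ and $\PN^\circ f=\PN f-E[vf]$. We begin with the bound for the remainder in \eqref{eq:identity}.

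\begin{lemma}\label{lem:series}
Under R1, for $0<\delta<1$,
\[
E\sup_{\|\beta-\bbar\|\leqslant\delta/M}\big|\Pn^\circ(g_\beta-\bar g)\big|
\leqslant\frac{\delta}{1-\delta}\sqrt{\frac{Ew^2}{n}} .
\]
The same bound holds with $(\PN^\circ,v,N)$ in place of $(\Pn^\circ,w,n)$.
\end{lemma}

\begin{proof}
On the strip $|{\rm Im}\,z|<\pi/2$ we have ${\rm Re}\,e^{-z}>0$, so $g$ is analytic there and $|g|\leqslant1$. By Cauchy's estimate on a circle of radius one, $c_k=g^{(k)}(\bbar\trans\Phi)/k!$ satisfies $|c_k|\leqslant1$. Let $x^{\otimes k}$ be the vector of all $p^k$ products $x_{j_1}\cdots x_{j_k}$, so that $\langle x^{\otimes k},y^{\otimes k}\rangle=(x\trans y)^k$. For $\|\beta-\bbar\|\leqslant\delta/M$,
\[
g_\beta-\bar g=\sum_{k\geqslant1}\big\langle(\beta-\bbar)^{\otimes k},\,c_k\Phi^{\otimes k}\big\rangle .
\]
The $k$th term is bounded by $\delta^k$, so we may apply $\Pn^\circ$ term by term. The supremum is thus at most $\sum_{k\geqslant1}(\delta/M)^k\|\Pn^\circ(c_k\Phi^{\otimes k})\|$. Adding the variances of the coordinates gives $E\|\Pn^\circ(c_k\Phi^{\otimes k})\|^2\leqslant M^{2k}Ew^2/n$. Take square roots and sum over $k$.
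\end{proof}

The second lemma serves only to prove consistency. Its unbounded case amounts to the Glivenko--Cantelli property of half-spaces \citep{Wolfowitz,EPS}, which we verify by a classical induction on dimension.

\begin{lemma}\label{lem:ulln}
Assume R1, and let $\mu_n$ be random finite measures with $\mu_nf\pto Pf$ for every $f\in\mathcal F$. Then $\sup_{\beta\in\B}|(\mu_n-P)r_\beta^j|\pto0$ for $j=1,2$.
\end{lemma}

\begin{proof}
The map $\beta\mapsto r_\beta^j$ is Lipschitz in the supremum norm, and $\mu_n1\pto1$. For bounded $\B$ it therefore suffices to apply the hypothesis on finite nets.

Let $\B$ be unbounded, and restrict $\mu_n$ and $P$ to $\{Y=y\}$ for $y=0$ or $1$. There $r_\beta$ has constant sign and $|r_\beta|^j=\int_0^1I(|r_\beta|^j>s)\,ds$. Each of these level sets has the form $\{u\trans\Phi>0\}$, because $g$ is monotone and $\Phi$ contains an intercept. So it is enough to show that, for every linear subspace $\mathcal V\subseteq\R^p$,
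\[
\Delta_n(\mathcal V)=\sup_u\big|(\mu_n-P)\{\Phi\in\mathcal V,\ u\trans\Phi>0\}\big|\pto0 .
\]
We use induction on $\dim\mathcal V$, the case of dimension zero being trivial. Only unit vectors $u\in\mathcal V$ matter. Given $\epsilon>0$ and a unit vector $e\in\mathcal V$, choose $\rho>0$ such that $A=\{0<|e\trans\Phi|\leqslant\rho M\}$ has $PA<\epsilon$. If $\|u-e\|<\rho$, then outside $A$,
\[
I(u\trans\Phi>0)=I(e\trans\Phi>0)+I(e\trans\Phi=0,\ u\trans\Phi>0).
\]
The supremum over these $u$ is therefore at most
\[
\big|(\mu_n-P)\{\Phi\in\mathcal V,\ e\trans\Phi>0\}\big|+\Delta_n(\mathcal V\cap e^\perp)+\mu_nA+PA\leqslant2\epsilon+o_p(1).
\]
Finitely many such neighborhoods cover the unit sphere of $\mathcal V$.
\end{proof}

\subsection{Asymptotic properties common to all labels}

We need only the following facts about the weights, where $C$ is a constant:
\begin{equation}\tag{W}\label{eq:W}
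\begin{gathered}
0\leqslant w\leqslant C/h,\qquad 0\leqslant v\leqslant C/H,\qquad nh\to\infty,\qquad nh/(NH)\to0,\\
E[wf]\to Pf,\qquad E[vf]\to Pf,\qquad hE[w^2f]\to c\,Pf\qquad(f\in\mathcal F).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:main}
Under R1, R2 and \eqref{eq:W}, $\bhat$ exists with probability tending to one, and $(\bhat,\Shat,\Sighat,\PN1)\pto(\bbar,S,\Sigma,1)$. Moreover,
\begin{gather}
(\PN1)(\Shat-S)=\Pn\bar r+b_n+o_p\{(nh)^{-1/2}\},\label{eq:lin}\\
\sqrt{nh}\,(\Pn\bar r-a_n)\dto N(0,\Sigma).\label{eq:clt}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{eq:W}, $Ew^2=O(1/h)$, $Ev^2=O(1/H)$ and $hw^2\leqslant Cw$. Chebyshev's inequality then shows that $\Pn f$, $\PN f$ and $\Qn f/c$ converge in probability to $Pf$ for each $f\in\mathcal F$.

\emph{Consistency.} We adapt the usual argument for minimizers \citep[Theorem 5.7]{vdV} to the constraint. Let $e_1$ be the first coordinate vector. The function $s\mapsto Pr_{\bbar+se_1}$ is strictly decreasing and vanishes at zero. For each $\epsilon>0$, the continuous decreasing function $s\mapsto\Pn r_{\bbar+se_1}$ therefore changes sign on $[-\epsilon,\epsilon]$ with probability tending to one. Its root gives a feasible point $\widetilde\beta\pto\bbar$.

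Let $\mathcal M_n$ be the closed set of feasible $\beta$ with $\Qn r_\beta^2\leqslant\Qn r_{\widetilde\beta}^2$. By Lemma~\ref{lem:ulln} for $\Pn$ and $\Qn/c$, uniformly over $\beta\in\mathcal M_n$,
\[
Pr_\beta=o_p(1),\qquad Pr_\beta^2\leqslant Pr_{\widetilde\beta}^2+o_p(1)=P\bar r^2+o_p(1).
\]
For every $\epsilon>0$ there is an $\eta>0$ such that $\beta\in\B$, $|Pr_\beta|\leqslant\eta$ and $Pr_\beta^2\leqslant P\bar r^2+\eta$ imply $\|\beta-\bbar\|\leqslant\epsilon$. Otherwise a subsequence would produce a second solution or a tie at infinity, contrary to R2. Hence $\mathcal M_n$ shrinks to $\bbar$ in probability. With probability tending to one it is compact and nonempty, so $\bhat$ exists, and $\bhat\pto\bbar$. Since $|\hat g-\bar g|\leqslant M\|\hspace{0pt}\bhat-\bbar\|$, we obtain $\Shat\pto P\bar g=S$ and $\Sighat\pto c\,P\bar r^2$.

\emph{Expansion.} Centering the last two terms of \eqref{eq:identity} gives
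\[
(\PN1)(\Shat-S)=\Pn\bar r+b_n+\PN^\circ(\bar g-S)+\PN^\circ(\hat g-\bar g)-\Pn^\circ(\hat g-\bar g).
\]
By Lemma~\ref{lem:series}, for $\epsilon>0$ and $0<\delta<1$,
\[
\Pr\big\{\sqrt{nh}\,|\Pn^\circ(\hat g-\bar g)|>\epsilon\big\}
\leqslant\Pr\big(\|\bhat-\bbar\|>\delta/M\big)+\frac{\delta\sqrt{hEw^2}}{(1-\delta)\epsilon}.
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $\Pn^\circ(\hat g-\bar g)=o_p\{(nh)^{-1/2}\}$. In the same way $\PN^\circ(\hat g-\bar g)=o_p\{(NH)^{-1/2}\}$, while $\PN^\circ(\bar g-S)$ has variance $O\{1/(NH)\}$. As $nh/(NH)\to0$, this proves \eqref{eq:lin}.

\emph{Normal limit.} The left side of \eqref{eq:clt} is the sum of the independent centered variables $\sqrt{h/n}\,(w_i\bar r_i-a_n)$. They are uniformly $O\{(nh)^{-1/2}\}$, so Lindeberg's condition holds. Their variances add up to $hE[w^2\bar r^2]-ha_n^2$, which tends to $\Sigma$ because $a_n\to P\bar r=0$. Finally, $\Sigma>0$ because $Y$ is binary and $0<\bar g<1$.
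\end{proof}

\subsection{Asymptotic properties for the exact event time label}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Here $h=H=1$, $E[wf]=E[vf]=Pf$ and $w^2=cw$, so R3 gives \eqref{eq:W}. Also $a_n=P\bar r=0$ and $b_n=P\bar g-S=0$. Apply Proposition~\ref{prop:main} and divide \eqref{eq:lin} by $\PN1\pto1$.
\end{proof}

\subsection{Asymptotic properties for the left (right) censoring label}

\begin{proof}[Proof of Theorem~\ref{thm:L}]
For $j=1,2$, a change of variables gives
\begin{equation}\label{eq:kernel}
h^{j-1}E[w^jf]=f_l(t)^{-j}\int K(u)^jf_l(t+hu)\,P_{t+hu}f\,du,
\end{equation}
and likewise for $(v,H)$. Hence R4, R5 and dominated convergence give \eqref{eq:W}. Proposition~\ref{prop:main} yields both consistency claims, and it yields \eqref{eq:L} when $a_n$ and $b_n$ are $o_p\{(nh)^{-1/2}\}$. Conversely, suppose that \eqref{eq:L} holds. Comparison with \eqref{eq:clt} gives $\sqrt{nh}\,a_n\to0$, and comparison with \eqref{eq:lin} gives $\sqrt{nh}\,b_n\pto0$.

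Under R6, \eqref{eq:kernel} and $\int uK(u)\,du=0$ give $E[wf]=Pf+O(h^2)$ and $E[vf]=Pf+O(H^2)$, uniformly over the functions listed in R6. Since $P\bar r=0$ and $P\bar g=S$, it follows that $a_n=O(h^2)$ and $b_n=O_p(h^2+H^2)$. Both are $o_p\{(nh)^{-1/2}\}$. Replacing $L$ by $U$ proves the result for the right censoring label.
\end{proof}

\subsection{Asymptotic properties of the SEEDS estimator}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
Let $h_j$ and $\Shat_j$ belong to label $j$, so that $h_1=1$. Define $d_j=\sqrt{h_j}$, $\xi_j=\sqrt{nh_j}\,(\Shat_j-S)$ and $\Gamma_{jk}=nd_jd_k\Vhat_{jk}$. Then $d\to e_1$, $\xi=O_p(1)$ and
\[
\sqrt n\,(\Shat_{\rm SSC}-S)=\frac{\xi\trans\Gamma^{-1}d}{d\trans\Gamma^{-1}d},
\qquad n\Vhat_{\rm SSC}=\frac1{d\trans\Gamma^{-1}d}.
\]
The diagonal entries of $\Gamma$ are the three variance estimators, which have positive limits. The assumption on the correlation matrix thus gives $\Gamma^{-1}=O_p(1)$. Since $\max_i|\psi_{1i}|$ and $n^{-1}\sum_i|\psi_{ji}|$ are $O_p(1)$, we have $\Gamma_{j1}=O_p(d_j)$ for $j=2,3$. Therefore $\Gamma e_1=\Sigma_{\rm SSD}\,d+o_p(1)$, and so $\Gamma^{-1}d\pto e_1/\Sigma_{\rm SSD}$. Substitution proves both claims.

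If $(L,U)$ has a bounded density near $(t,t)$, the product of the two kernel weights has bounded mean, so $\Gamma_{23}=O_p(d_2d_3)$. The correlation matrix then tends to the identity.
\end{proof}

\end{document}
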